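\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The petrol station game: the mean field equilibrium.\\
A proof by one comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bagagiolo, Pontiroli and Roman\`o modelled the reaction of petrol stations to a
published average price as a mean field game with Gaussian estimates and positive
cost coefficients. They proved that its best-reply map is a contraction in the
infinity norm, so that the equilibrium is unique. A shorter proof is given here.
One inequality between two marginal costs yields the contraction, with the best
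possible constant, and the best-reply map is never differentiated. When the cost
coefficients are common to all stations, one substitution then yields the
equilibrium, and no fixed point theorem is needed. The contraction estimate also
covers clusters of stations and prices constrained to closed intervals.
\end{abstract}

\section{Introduction}
\label{sec:intro}

From August 2023 until a suspension in 2024, Italian petrol stations had to post
the regional average price of fuel. Bagagiolo, Pontiroli and Roman\`o \cite{BPR}
describe the effect of this rule by a mean field game, inspired by the model for
the starting time of a meeting in \cite{GLL}. Every day each station chooses the
price which minimizes its expected cost, and this defines a map $G$ from today's
prices to tomorrow's. Their main result \cite[Proposition 2]{BPR} is that, for
positive cost coefficients and non-degenerate Gaussian estimates of the average,
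$G$ is a contraction in the infinity norm. The game therefore has exactly one
equilibrium.

The proof in \cite{BPR} differentiates the first order condition implicitly,
computes the Jacobian matrix of $G$, bounds its row sums, passes from this bound
to a Lipschitz estimate, and applies Banach's theorem. The value of the
equilibrium is then found by a separate argument, which inverts one auxiliary
function for each station \cite[Remark 3]{BPR}.

In this paper the same conclusions are obtained from the sign of the marginal
cost. Suppose that today's prices rise by at most $r$, and that a station follows
them by $Lr$, with $0<L<1$. It falls behind by at most $(1-L)r$, so the marginal
costs which depend on price differences drop by at most $K(1-L)r$, for a constant
$K$. The marginal cost of the price level rises by exactly $\delta Lr$, where
$\delta>0$ is its coefficient. For $L=K/(K+\delta)$ the two amounts are equal, and
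so the station has no reason to go higher. This is the contraction estimate.

Showing that a map is a contraction through order and constant shifts is an idea
of Blackwell \cite{Bla}; see also \cite{CT}, and the treatment of the meeting
model in \cite{GLL}. First order conditions at two price profiles are compared,
for a different pricing game, in \cite[Proposition 4]{CJJ}. The computation of the
marginal cost is the classical one of the newsvendor problem (see \cite{AHM}). The
theorem and the equilibrium value are due to \cite{BPR}, and our constant is
implicit in the row sums computed there. What is offered here is the shorter
route, which uses no result from any of these papers.

Section~\ref{sec:model} recalls the model and contains the whole proof.
Section~\ref{sec:clusters} carries it over to the clusters used in the simulations
of \cite{BPR}, and to constrained prices.

\section{The analytical model}
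\label{sec:model}

There are $m\ge2$ stations. Today's prices form a vector $x\in\R^m$, with average
$\overline x=\frac1m\sum_jx_j$. We write $\one=(1,\dots,1)$ and
$[s]_+=\max\{s,0\}$. Station $i$ estimates tomorrow's average by
\[
\tilde p_i=\overline x+\sigma_i\varepsilon_i ,
\]
where $\sigma_i>0$ and $\varepsilon_i$ is a standard normal random variable. Its
distribution function $N$ is increasing and Lipschitz with constant
$1/\sqrt{2\pi}$, and $N(0)=1/2$. Given $\alpha,\beta,\gamma,\delta>0$, a station
which chooses the price $p\in\R$ pays

\smallskip
\emph{i) a competition cost} $\alpha[\tilde p_i-p]_+$;

\emph{ii) a fidelity cost} $\beta[p-\tilde p_i]_+$;

\emph{iii) a reputation cost} $\frac\gamma2(p-x_i)^2$;

\emph{iv) an absolute price cost} $\frac\delta2p^2$.

\smallskip\noindent
It minimizes over $p\in\R$ the expectation $\varphi_i(p;x)$ of the sum of these
four terms.

\subsection{Well-posedness}

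\begin{proposition}
\label{prop:reply}
The derivative of $\varphi_i(\cdot\,;x)$ is the marginal cost
\begin{equation}
\label{eq:psi}
\psi_i(p;x)=(\alpha+\beta)N\!\left(\frac{p-\overline x}{\sigma_i}\right)
-\alpha+\gamma(p-x_i)+\delta p .
\end{equation}
The function $\varphi_i(\cdot\,;x)$ has a unique minimum point $G_i(x)$, the best
reply, and $\psi_i(p;x)$ has the same sign as $p-G_i(x)$.
\end{proposition}

\begin{proof}
The first two costs add up to
$(\alpha+\beta)[p-\tilde p_i]_+-\alpha(p-\tilde p_i)$, and by Tonelli's theorem
\[
\E[p-\tilde p_i]_+=\int_{-\infty}^p\mathbb P(\tilde p_i\le s)\,ds
=\int_{-\infty}^pN\!\left(\frac{s-\overline x}{\sigma_i}\right)ds .
\]
This gives \eqref{eq:psi}. As a function of $p$, $\psi_i$ is continuous and
increases strictly from $-\infty$ to $+\infty$. Its only zero is therefore the
only minimum point of $\varphi_i$.
\end{proof}

\subsection{Mean field equilibrium}

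Prices evolve from one day to the next by the map
$G=(G_1,\dots,G_m):\R^m\to\R^m$.

\begin{definition}
A vector $x\in\R^m$ is a mean field equilibrium if $G(x)=x$.
\end{definition}

Let us set
\begin{equation}
\label{eq:constants}
K_i=\gamma+\frac{\alpha+\beta}{\sigma_i\sqrt{2\pi}},\qquad
L_i=\frac{K_i}{K_i+\delta},\qquad L=\max_iL_i<1,
\end{equation}
so that $K_i(1-L_i)=\delta L_i$.

\begin{proposition}
\label{prop:main}
For all $x,y\in\R^m$,
\begin{equation}
\label{eq:contraction}
\|G(x)-G(y)\|_\infty\le L\|x-y\|_\infty .
\end{equation}
The unique mean field equilibrium is $p^*\one$, where
$p^*=(\alpha-\beta)/(2\delta)$, and the iterates of $G$ converge to it from every
initial vector.
\end{proposition}

\begin{proof}
Fix $i$ and put $r=\|x-y\|_\infty$, $p=G_i(y)$ and $q=p+L_ir$. Since
$\overline x\le\overline y+r$ and $x_i\le y_i+r$, we have
\[
q-\overline x\ge p-\overline y-(1-L_i)r,\qquad q-x_i\ge p-y_i-(1-L_i)r .
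\]
Insert these bounds in \eqref{eq:psi}. As $N$ is increasing and
$(1/\sqrt{2\pi})$-Lipschitz,
\begin{equation}
\label{eq:comparison}
\psi_i(q;x)\ \ge\ \psi_i(p;y)-K_i(1-L_i)r+\delta L_ir\ =\ 0 .
\end{equation}
Hence $G_i(x)\le q=G_i(y)+L_ir$. Exchanging $x$ and $y$ gives
\eqref{eq:contraction}.

Next, $\psi_i(p^*;p^*\one)=\frac{\alpha+\beta}2-\alpha+\delta p^*=0$ for every
$i$, so $p^*\one$ is an equilibrium. By \eqref{eq:contraction},
$\|G^n(x)-p^*\one\|_\infty\le L^n\|x-p^*\one\|_\infty\to0$ for every $x$. In
particular there is no other equilibrium.
\end{proof}

The proof of the result of \cite{BPR} ends here. What follows is not needed for it.

\begin{remark}
\label{rem:sharp}
The constant $L$ cannot be lowered. Suppose that \eqref{eq:contraction} holds with
$\ell$ in place of $L$. For $t>0$ we then have
$G_i((p^*+t)\one)\le p^*+\ell t$, and so
\begin{align*}
0&\le\psi_i\bigl(p^*+\ell t;(p^*+t)\one\bigr)\\
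&=(\alpha+\beta)\left(N\!\left(\frac{(\ell-1)t}{\sigma_i}\right)-\frac12\right)
+\gamma(\ell-1)t+\delta\ell t .
\end{align*}
Dividing by $t$ and letting $t\to0^+$ gives $K_i(\ell-1)+\delta\ell\ge0$, that is
$\ell\ge L_i$, for every $i$.
\end{remark}

\section{Clusters and constraints}
\label{sec:clusters}

In the simulations of \cite[Section 3]{BPR} the cost coefficients vary from one
cluster of stations to another. Also, $p^*$ is negative when $\alpha<\beta$; in
\cite[Remark 3]{BPR} a constrained minimization is suggested for this case, but is
not carried out. Both variants follow from \eqref{eq:comparison}.

\begin{corollary}
Let each station $i$ have its own coefficients
$\alpha_i,\beta_i,\gamma_i,\delta_i>0$, and choose its price in a non-empty closed
interval $I_i$, possibly $\R$. Define $K_i$ and $L_i$ by \eqref{eq:constants} with
these coefficients, and let $L=\max_iL_i$. Then the best-reply map satisfies
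\eqref{eq:contraction}, and its iterates converge from every initial vector to a
unique equilibrium. If the coefficients are common to all stations and
$I_i=[0,+\infty)$ for every $i$, this equilibrium is $[p^*]_+\one$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:reply} and inequality \eqref{eq:comparison} involve the
coefficients of station $i$ only, so the unconstrained best replies still satisfy
$|G_i(x)-G_i(y)|\le L_i\|x-y\|_\infty$. The function $\varphi_i(\cdot\,;x)$
decreases strictly to the left of $G_i(x)$ and increases strictly to its right.
The constrained best reply is therefore the point of $I_i$ nearest to $G_i(x)$.
Projection onto an interval does not increase distances, so \eqref{eq:contraction}
holds. Banach's fixed point theorem gives existence, uniqueness and convergence.

For the last claim, if $p^*\ge0$ then $p^*\one$ remains a fixed point. If $p^*<0$,
then $\psi_i(0;0)=-\delta p^*>0$. Hence $G_i(0)<0$, and the constrained best reply
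to the zero vector is $0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AHM}
K.J. Arrow, T. Harris, J. Marschak. Optimal inventory policy.
Econometrica, 19(3):250--272, 1951.

\bibitem{BPR}
F. Bagagiolo, F. Pontiroli, I. Roman\`o. The petrol station game: the regional
average price. A mean field analysis. arXiv:2605.24241, 2026.

\bibitem{Bla}
D. Blackwell. Discounted dynamic programming.
Annals of Mathematical Statistics, 36(1):226--235, 1965.

\bibitem{CJJ}
B. Chen, J. Jiang, S. Jasin. Decentralized multi-product pricing: diagonal
dominance, Nash equilibrium, and price of anarchy. arXiv:2601.18117, 2026.

\bibitem{CT}
M.G. Crandall, L. Tartar. Some relations between nonexpansive and order preserving
mappings. Proceedings of the American Mathematical Society, 78(3):385--390, 1980.

\bibitem{GLL}
O. Gu\'eant, J.-M. Lasry, P.-L. Lions. Mean field games and applications.
In: Paris-Princeton Lectures on Mathematical Finance 2010, Lecture Notes in
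Mathematics, vol.~2003, pages 205--266, Springer, 2011.

\end{thebibliography}

\end{document}
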